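# On Necessary and Sufficient Conditions for Calmness of the Argmin Mapping in Nonlinear Semi-infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Klatte and Kummer proved that, under a constraint qualification, the argmin mapping is calm whenever a restricted level set mapping is calm. The converse holds for linear semi-infinite programs, but not for nonlinear ones. We characterize calmness under canonical perturbations for semi-infinite programs with twice continuously differentiable data. Two settings are covered: any solution of a convex program with a Slater point, and a strict local minimizer of a nonconvex program under the extended Mangasarian–Fromovitz condition. The argmin mapping is calm if and only if the level set mapping is calm along the affine hull of the solution set, every multiplier satisfies a second-order condition across this hull, and the multipliers of nearly active constraints satisfy a Hoffman-type bound. As a consequence, in both settings the converse of the Klatte–Kummer theorem holds for almost all smooth constraint systems indexed by a closed manifold, simultaneously for all objectives with nonzero gradient at the solution. Here the manifold has dimension at least two, or at least one if the constraints are linear.

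**Keywords** Calm multifunctions · Optimal set mapping · Semi-infinite programs · Nonisolated solutions · Second-order conditions · Error bounds for multipliers

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31 · 90C34

## 1 Introduction

In this paper, we study optimization problems with finitely many variables and a compact family of inequality constraints. The objective is perturbed by a linear function and the right-hand side by a continuous function of the index. We ask when the *argmin mapping* $\Psi$ is calm, that is, when the distance of nearby perturbed solutions to the original solution set $S$ is at most proportional to the perturbation.

For linear programs with a Slater point, Cánovas et al. [1] showed that $\Psi$ is calm if and only if a restricted level set mapping $L$ is calm. Klatte and Kummer [2] asked how far this extends to nonlinear problems. They proved the if-direction in great generality and gave counterexamples to the converse. Their condition requires linear growth away from $S$, so it misses every problem that owes its stability to curvature.

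We have two aims: (a) to replace that condition by a necessary and sufficient one, and (b) to find out when the equivalence of [1] survives. The data are $C^2$ in the decision variable. The program is either convex with a Slater point, in which case $S$ and the reference point in $S$ are arbitrary, or it is considered near a strict local minimizer satisfying the extended Mangasarian–Fromovitz constraint qualification (EMFCQ).

The characterization has three parts. Along the affine hull of $S$, the condition of [2] is necessary. Across this hull, it is replaced by a second-order condition. The third part is an error bound for the multipliers of *nearly* active constraints. It holds automatically for finite programs and involves no second derivatives, so curvature cannot compensate for its failure. On smooth index sets it is so restrictive that it generically restores the equivalence of [1], in the precise sense of Theorem 4.2.

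The closest earlier results are the following. For finite programs and isolated solutions, sufficiency of a second-order condition for all multipliers is due to Robinson [3]; see [4, 5] for refinements and necessary conditions. Bonnans and Ioffe [6] characterized quadratic growth in finite convex $C^2$ programs with multiple solutions. For nonlinear convex semi-infinite programs, sufficient conditions for isolated calmness are given in [7], and for Hölder calmness in [8, 9]. Shapiro [10] obtained Lipschitz stability for smoothly parametrized semi-infinite programs. Error bounds for exact multipliers are a familiar assumption in conic programming [11, Sect. 4.4], [12], but they do not suffice here (Example 3.1). To our knowledge, no characterization of this kind was available for nonlinear semi-infinite programs, even with a unique solution.

Section 2 introduces the model and some facts on multipliers and solution sets. Section 3 contains the main theorem. In Sect. 4, the multiplier condition is made explicit for special classes, and the generic converse is derived. Section 5 concludes.

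## 2 Notation and Preliminaries

We consider the parametric program

$$P(t),\ t=(c,b):\qquad f(x)+c'x\to\min_x\quad\text{s.t.}\quad x\in X,\quad g_i(x)\le b_i,\ i\in I. \tag{1}$$

Here $I$ is a nonempty compact metric space, and $t$ varies near $0$ in $\mathbb R^n\times C(I,\mathbb R)$ with $\|t\|=\|c\|+\max_i|b_i|$. The norm on $\mathbb R^n$ is Euclidean, and $B(x,\delta)$ is a closed ball. The functions $f$ and $g_i$ are $C^2$ on $\mathbb R^n$, and $g_i(x)$, $\nabla g_i(x)$, $\nabla^2g_i(x)$ are continuous in $(i,x)$.

Let $M(b)$ and $\Psi(t)$ be the feasible set and the set of global solutions of (1). Put $S:=\Psi(0)$, fix $\bar x\in S$, and define

$$\Psi^0(b):=\Psi(0,b),\qquad L(b,\mu):=\{x\in M(b)\mid f(x)\le\mu\},\qquad L^a(b,\mu):=L(b,\mu)\cap\operatorname{aff}S.$$

With $I(\bar x):=\{i\mid g_i(\bar x)=0\}$, we assume throughout one of the following.

- **(A)** $X=\mathbb R^n$, the functions $f$ and $g_i$ are convex, and $\max_i g_i(\tilde x)<0$ for some $\tilde x$.
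- **(B)** $X$ is a closed ball centered at $\bar x$, $S=\{\bar x\}$, and EMFCQ holds: some $\xi$ satisfies $\nabla g_i(\bar x)'\xi<0$ for all $i\in I(\bar x)$.

Note that (A) also implies EMFCQ.

A multifunction $\Phi$ is *calm* at $(\bar t,\bar x)\in\operatorname{gph}\Phi$ iff there is $\kappa$ such that $\operatorname{dist}(x,\Phi(\bar t))\le\kappa\|t-\bar t\|$ for all $(t,x)\in\operatorname{gph}\Phi$ near $(\bar t,\bar x)$. Calmness always refers to the point $\bar x$ and to $c=0$, $b=0$, $\mu=f(\bar x)$. Thus $L$ is calm iff, for some $\kappa$,

$$\operatorname{dist}(x,S)\le\kappa\,\pi(x),\qquad \pi(x):=\max\{0,\ f(x)-f(\bar x),\ \max_i g_i(x)\}, \tag{2}$$

holds for $x$ near $\bar x$. Likewise, $L^a$ is calm iff (2) holds for $x\in\operatorname{aff}S$ near $\bar x$. Our starting point is the following result, which needs no smoothness.

**Proposition 2.1** ([2, Thm. 3.1 and Sect. 4.3], [1, Thm. 3.1]) *Suppose (A). If $L$ is calm, then $\Psi$ is calm. If $f$ and all $g_i$ are affine, then calmness of $\Psi$, of $\Psi^0$ and of $L$ are equivalent.*

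Let $\mathbb R_+^{(I)}$ be the set of nonnegative families $\lambda=(\lambda_i)$ with finite support, equipped with the sum norm $\|\cdot\|_1$. Put $\ell(x,\lambda):=f(x)+\sum_i\lambda_ig_i(x)$; its derivatives are taken in $x$. A point $x\in M(b)$ is a *KKT point* of $P(t)$ iff $\nabla\ell(x,\lambda)=-c$ for some $\lambda\in\mathbb R_+^{(I)}$ with $g_i(x)=b_i$ on $\operatorname{supp}\lambda$. By Carathéodory's theorem, the support can be reduced to at most $n$ points without changing $\nabla\ell(x,\lambda)$.

By EMFCQ, each $x\in\Psi(t)$ with $(t,x)$ near $(0,\bar x)$ is a KKT point [11, Sect. 5.4]. Under (A), each KKT point is a solution. Denote by $\Lambda\ne\emptyset$ the set of multipliers of $P(0)$ at $\bar x$.

Given $x\in X$ and $\lambda$, we will often use the right-hand side

$$b_i:=\max\{g_i(x),-\eta\},\qquad \eta:=\max_{i\in\operatorname{supp}\lambda}|g_i(x)|, \tag{3}$$

where a maximum over an empty support is $0$. Then $x\in M(b)$, all constraints in $\operatorname{supp}\lambda$ are active, and $\|b\|\le\max\{\eta,\max_ig_i(x)\}$.

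**Lemma 2.1** *(a) There are $\delta_0,\kappa_0>0$ such that $\|\lambda\|_1\le\kappa_0(1+\|\nabla\ell(x,\lambda)\|)$ whenever $x\in B(\bar x,\delta_0)$ and $g_i(x)\ge-\delta_0$ on $\operatorname{supp}\lambda$.*

*(b) Let $x_k\to\bar x$, and let $\lambda^k$ have at most $n$ support points. Suppose $\nabla\ell(x_k,\lambda^k)\to0$ and $\max_{\operatorname{supp}\lambda^k}|g_i(x_k)|\to0$. Then there is $\lambda\in\Lambda$ such that, along a subsequence, $\nabla^2\ell(y_k,\lambda^k)\to\nabla^2\ell(\bar x,\lambda)$ for every sequence $y_k\to\bar x$.*

*Proof* By EMFCQ and compactness, there is $\delta_0>0$ with $\nabla g_i(x)'\xi\le-\delta_0$ whenever $x\in B(\bar x,\delta_0)$ and $g_i(x)\ge-\delta_0$. Hence $\nabla\ell(x,\lambda)'\xi\le\nabla f(x)'\xi-\delta_0\|\lambda\|_1$, which gives (a). For (b), pass to a subsequence along which the support points and their weights converge. The limits define $\lambda$. □

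Let $V:=\operatorname{span}(S-\bar x)$, and let $P$ and $Q$ be the orthogonal projections onto $V$ and $V^\perp$. Put

$$I_0:=\{i\mid g_i=0\text{ on }S\},\qquad I^+:=\bigcup_{\lambda\in\Lambda}\operatorname{supp}\lambda,\qquad a_f:=\nabla f(\bar x),\qquad a_i:=\nabla g_i(\bar x),$$

$$K:=\{u\mid a_f'u\le0,\ a_i'u\le0\ \ \forall i\in I_0\},\qquad C:=K\cap V^\perp.$$

If $S=\{\bar x\}$, then $K=C$ is the usual critical cone.

Fix $s_0$ in the relative interior of $S$. For $s\in S_1:=S\cap B(\bar x,1)$, define

$$\gamma_i(s):=-g_i(s)-\nabla g_i(s)'(s_0-s),\qquad \Gamma(s,\lambda):=\sum_i\lambda_i\gamma_i(s).$$

So $\gamma_i(s)$ is the slack at $s_0$ of the constraint linearized at $s$. If $S=\{\bar x\}$, it equals $|g_i(\bar x)|$. Part (a) of the next lemma follows Mangasarian [13].

**Lemma 2.2**

*(a) For $s\in S$ and $i\in I_0$, one has $\nabla f(s)=a_f\in V^\perp$ and $\nabla g_i(s)=a_i\in V^\perp$. In particular, $K=C+V$.*

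*(b) $I^+\subset I_0$, and $\nabla^2\ell(\bar x,\lambda)V=\{0\}$ for $\lambda\in\Lambda$. Further, $a_f'u=a_i'u=0$ for $u\in K$ and $i\in I^+$.*

*(c) On $I\times S_1$, one has $\gamma_i(s)\ge0$, with equality iff $i\in I_0$. Moreover, $|g_i(s)|+\|P\nabla g_i(s)\|\le\kappa_1\gamma_i(s)$ for some constant $\kappa_1$.*

*(d) For $u\in K$ and $\varepsilon>0$, there is $m\ge0$ with $\nabla g_i(s)'u\le\varepsilon+m\gamma_i(s)$ on $I\times S_1$. With $w:=u+m(s_0-\bar x)$, all sequences $s_k\to\bar x$ in $S$ and $d_k\to0^+$ satisfy*

$$\limsup_k\ d_k^{-1}\max_i g_i(s_k+d_kw)\le\varepsilon.$$

*Proof* For $u\in K$ and $\lambda\in\Lambda$, the identity $a_f'u+\sum\lambda_ia_i'u=0$ gives the last claim of (b), once $I^+\subset I_0$ is known. The other claims in (a)–(c) are trivial under (B), so suppose (A).

A convex function attaining its maximum over $S$ at $s_0$ is constant on $S$. Hence $i\in I_0$ iff $g_i(s_0)=0$. Let $\phi$ be $f$ or $g_i$ with $i\in I_0$, and let $s\in S$. Then $\nabla\phi(\bar x)'(s-\bar x)=0$ and $\phi(s)=\phi(\bar x)$, so $\nabla\phi(\bar x)$ is a subgradient at $s$. Thus $\nabla\phi$ is constant on $S$, which proves (a). Differentiation along segments gives $\nabla^2\phi(\bar x)V=\{0\}$.

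For $\lambda\in\Lambda$, convexity yields $0=\sum\lambda_ia_i'(s_0-\bar x)\le\sum\lambda_ig_i(s_0)\le0$. So $\operatorname{supp}\lambda\subset I_0$, and (b) follows.

Convexity also gives $\gamma_i(s)\ge-g_i(s_0)$, which together with (a) proves the first claim of (c). Choose $\rho>0$ with $s_0+v\in S$ for all $v\in V$, $\|v\|\le\rho$. For such $v$,

$$-\gamma_i(s)+\nabla g_i(s)'v\le g_i(s_0+v)\le0.$$

Therefore $\|P\nabla g_i(s)\|\le\gamma_i(s)/\rho$. The definition of $\gamma_i(s)$ then bounds $|g_i(s)|$.

In both settings, the first claim of (d) follows by compactness, since $\nabla g_i(s)'u\le0$ wherever $\gamma_i(s)=0$. It implies $a_i'w\le\varepsilon$ on $I(\bar x)$. For $\varepsilon'>\varepsilon$, the indices with $a_i'w\ge\varepsilon'$ form a compact set, and their constraints are uniformly negative near $\bar x$. All other indices satisfy $g_i(s_k+d_kw)\le\varepsilon'd_k+o(d_k)$ uniformly. □

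By (a) and (c), for $s\in S_1$,

$$\Gamma(s,\lambda)=\sum_i\lambda_i|g_i(s)|-\nabla\ell(s,\lambda)'(s_0-s),\qquad \|P\nabla\ell(s,\lambda)\|\le\kappa_1\Gamma(s,\lambda). \tag{4}$$

## 3 Characterization of Calmness of the Argmin Mapping

For $s\in S$ and $\eta,\rho\ge0$, define the set of approximate multipliers

$$\Lambda(s,\eta,\rho):=\{\lambda\in\mathbb R_+^{(I)}\mid g_i(s)\ge-\eta\text{ on }\operatorname{supp}\lambda,\ \ \|P\nabla\ell(s,\lambda)\|\le\eta,\ \ \|\nabla\ell(s,\lambda)\|\le\rho\}.$$

We say that the *multiplier bound* holds iff there are $\kappa,\delta>0$ such that

$$\Lambda(s,\eta,\rho)\subset\Lambda(s,\kappa\eta,\kappa\eta)+\kappa\rho B_1\qquad\forall s\in S\cap B(\bar x,\delta),\ \ \forall\eta,\rho\in[0,\delta], \tag{5}$$

where $B_1$ is the closed unit ball of $\|\cdot\|_1$. For a unique solution, this says that the stationarity residual of a multiplier on $\eta$-active constraints can be reduced to order $\eta$ by a correction proportional to that residual. For $\eta=0$, it is an error bound of Hoffman's type [14] for $\Lambda$.

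We also need a directional form of (5). For $h\in C$, let $R(h)$ consist of all $v\in V^\perp$ for which there are $s_k\to\bar x$ in $S$, $d_k\to0^+$ and $\lambda^k\in\mathbb R_+^{(I)}$ with

$$\frac{\nabla\ell(s_k,\lambda^k)}{d_k}\to v,\qquad \max_{i\in\operatorname{supp}\lambda^k}\Big\{\operatorname{dist}(i,I_0)+\frac{|g_i(s_k)|}{d_k}+|\nabla g_i(s_k)'h|\Big\}\to0. \tag{6}$$

By Lemma 2.1(a) and (4), such sequences satisfy

$$\|\lambda^k\|_1=O(1),\qquad\Gamma(s_k,\lambda^k)=o(d_k). \tag{7}$$

**Lemma 3.1** *Let $s_k\to\bar x$ in $S$, $d_k\to0^+$ and $u\in K$. Suppose that $\nabla\ell(s_k,\lambda^k)/d_k\to v$, $\Gamma(s_k,\lambda^k)=o(d_k)$, and*

$$|g_i(s_k)|/d_k\le\nabla g_i(s_k)'u+o(1)\quad\text{uniformly on }\operatorname{supp}\lambda^k.$$

*Then $v\in R(Qu)$.*

*Proof* By (4), $v\in V^\perp$. Choose $\varepsilon_k\to0^+$ with $\Gamma(s_k,\lambda^k)\le\varepsilon_k^2d_k$. The indices with $\gamma_i(s_k)>\varepsilon_k$ have total weight at most $\varepsilon_kd_k$, so deleting them does not change $v$. The remaining indices approach $I_0$ uniformly, by Lemma 2.2(c) and compactness. For them, $\nabla g_i(s_k)'u\le o(1)$ and $P\nabla g_i(s_k)\to0$. With the assumed inequality, this gives (6) for $h=Qu$. □

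**Lemma 3.2** *The following are equivalent:*

*(a) the multiplier bound holds;*

*(b) $v'h\ge0$ for all $h\in C$ and $v\in R(h)$;*

*(c) there is no unit vector $h\in C$ with $-h\in R(h)$.*

*Proof* (a) ⇒ (b). Take sequences as in (6). Then $\lambda^k\in\Lambda(s_k,\eta_k,\rho_k)$ with $\eta_k=o(d_k)$ and $\rho_k/d_k\to\|v\|$. By (5), there is $\mu^k\in\Lambda(s_k,\kappa\eta_k,\kappa\eta_k)$ with $\|\mu^k-\lambda^k\|_1\le\kappa\rho_k$. By (4), $\Gamma(s_k,\mu^k)=o(d_k)$.

Fix $\varepsilon>0$. Use (6) for the indices with $\mu_i^k<\lambda_i^k$, and Lemma 2.2(d) for the others. This gives

$$\big(\nabla\ell(s_k,\mu^k)-\nabla\ell(s_k,\lambda^k)\big)'h=\sum_i(\mu_i^k-\lambda_i^k)\nabla g_i(s_k)'h\le(\varepsilon+o(1))\kappa\rho_k+m\Gamma(s_k,\mu^k).$$

Dividing by $d_k$ and passing to the limit, we get $-v'h\le\varepsilon\kappa\|v\|$. Since $\varepsilon$ is arbitrary, (b) follows.

(b) ⇒ (c) is obvious.

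(c) ⇒ (a). We use an argument of Ekeland type [15]. If (5) fails, there are $s_k\to\bar x$ in $S$, $\eta_k,\rho_k\le1/k$ and $\lambda^k\in\Lambda(s_k,\eta_k,\rho_k)$ with

$$\lambda^k\notin\Lambda(s_k,k\eta_k,k\eta_k)+k\rho_kB_1. \tag{8}$$

Let $J_k$ be the union of $\operatorname{supp}\lambda^k$ and a finite $1/k$-net in $I_0$. Let $\mu^k$ solve the coercive finite-dimensional problem

$$\|\nabla\ell(s_k,\mu)\|+\tfrac1k\|\mu-\lambda^k\|_1\to\min_\mu\quad\text{s.t.}\quad\mu\ge0,\ \ \operatorname{supp}\mu\subset J_k,\ \ \Gamma(s_k,\mu)\le\Gamma(s_k,\lambda^k).$$

Put $d_k:=\|\nabla\ell(s_k,\mu^k)\|$. Comparison with $\lambda^k$ gives $d_k\le\rho_k$ and $\|\mu^k-\lambda^k\|_1\le k\rho_k$. Since $g_i(s_k)\ge-\eta_k$ on $J_k$, (8) forces $d_k>k\eta_k$. By Lemma 2.1(a), both multiplier sequences are bounded. Hence (4) yields $\Gamma(s_k,\mu^k)\le\Gamma(s_k,\lambda^k)=O(\eta_k)=o(d_k)$.

We may assume $h_k:=-\nabla\ell(s_k,\mu^k)/d_k\to h$. Feasibility is preserved if we increase a weight in $J_k\cap I_0$ or decrease a positive weight. Optimality therefore gives

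$$a_i'h_k\le\tfrac1k\quad(i\in J_k\cap I_0),\qquad\nabla g_i(s_k)'h_k\ge-\tfrac1k\quad(i\in\operatorname{supp}\mu^k).$$

Consequently, $a_i'h\le0$ on $I_0$, and

$$a_f'h_k=-d_k-\sum_i\mu_i^k\nabla g_i(s_k)'h_k\le\|\mu^k\|_1/k.$$

Thus $h\in K$. Lemma 3.1 applies with $u=h$ and gives $-h\in R(Qh)$. In particular $h\in V^\perp$, so $Qh=h$ and (c) fails. □

The next lemma separates the first-order and the second-order consequences of calmness.

**Lemma 3.3** *Let $\Psi$ be calm. Let $h\in C$ be a unit vector, and let $v\in R(h)$ be generated by sequences (6) with $\nabla^2\ell(\bar x,\lambda^k)\to H:=\nabla^2\ell(\bar x,\lambda)$ for some $\lambda\in\Lambda$. Then $v'h\ge0$, and $v=0$ implies $h'Hh>0$. If $S=\{\bar x\}$, the first conclusion needs only calmness of $\Psi^0$.*

*Proof* Let $\kappa$ be a calmness constant, and put $q(u):=v'u+\frac12u'Hu$. By Lemma 2.2(b), $q(u)=q(Qu)$. Fix $\tau>0$, $\sigma\ge0$ and $\varepsilon\in(0,1]$ with $\|H\|\kappa^2\varepsilon\le\frac12$.

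Take $w=\tau h+m(s_0-\bar x)$ from Lemma 2.2(d), and set $x_k:=s_k+d_kw$. By (6) and Lemma 2.2(a), $g_i(x_k)=o(d_k)$ uniformly on $\operatorname{supp}\lambda^k$. Define $b^k$ from $(x_k,\lambda^k)$ by (3). Then $\|b^k\|\le2\varepsilon d_k$ for large $k$.

Let $y_k$ minimize

$$f(y)-\sigma d_kh'y+\tfrac\varepsilon2\|P(y-x_k)\|^2 \tag{9}$$

over $M(b^k)\cap B(\bar x,1)$ under (A), and over $M(b^k)$ under (B). Comparison with $x_k$ shows that each cluster point $\bar y$ of $(y_k)$ is a point of $M(0)$ with $f(\bar y)+\frac\varepsilon2\|P(\bar y-\bar x)\|^2\le f(\bar x)$. Hence $\bar y\in S$ and $P(\bar y-\bar x)=0$, so $y_k\to\bar x$. For large $k$,

$$y_k\in\Psi(c_k,b^k),\qquad c_k:=-\sigma d_kh+\varepsilon P(y_k-x_k)\to0.$$

This follows from convexity under (A), and from $P=0$ under (B).

Put $u_k:=(y_k-s_k)/d_k$ and $z_k:=\|P(u_k-w)\|$. Calmness gives

$$\|Qu_k\|\le\operatorname{dist}(y_k,S)/d_k\le\zeta_k:=\kappa(\sigma+\varepsilon z_k+2\varepsilon).$$

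On $\operatorname{supp}\lambda^k$, we have $g_i(y_k)\le b_i^k=g_i(x_k)$. Thus, by (7) and Taylor expansion at $s_k$,

$$f(y_k)-f(x_k)\ge\ell(y_k,\lambda^k)-\ell(x_k,\lambda^k)=d_k^2\big[q(Qu_k)-q(\tau h)+o(1+\|u_k\|^2)\big].$$

The value of (9) at $y_k$ is at most its value at $x_k$. Using $h'w=\tau$ and $\|u_k\|\le\zeta_k+z_k+\|w\|$, we obtain

$$\tfrac\varepsilon2z_k^2+\sigma\tau\le q(\tau h)+(\|v\|+\sigma)\zeta_k+\tfrac12\|H\|\zeta_k^2+o(1+z_k^2).$$

The coefficient of $z_k^2$ on the right is at most $\varepsilon/4+o(1)$, so $(z_k)$ is bounded. A cluster point $\omega$ of $(\varepsilon z_k)$ satisfies

$$\frac{\omega^2}{2\varepsilon}+\sigma\tau\le q(\tau h)+(\|v\|+\sigma)\kappa(\sigma+\omega+2\varepsilon)+\tfrac12\|H\|\kappa^2(\sigma+\omega+2\varepsilon)^2.$$

The right-hand side is quadratic in $\omega$, with coefficients bounded independently of $\varepsilon$. Hence $\omega\to0$ as $\varepsilon\to0$, and

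$$\sigma\tau\le q(\tau h)+(\|v\|+\sigma)\kappa\sigma+\tfrac12\|H\|\kappa^2\sigma^2.$$

For $\sigma=0$, this says $q(\tau h)\ge0$ for all $\tau>0$, so $v'h\ge0$. If $S=\{\bar x\}$, this part uses only $c_k=0$. For $v=0$, take $\tau=1$ and a small $\sigma>0$ to get $h'Hh>0$. □

We can now prove the main result.

**Theorem 3.1** *Consider the problem (1) with $C^2$ data under (A) or (B). Then $\Psi$ is calm at $(0,\bar x)$ if and only if the following three conditions hold:*

*(i) $L^a$ is calm;*

*(ii) $h'\nabla^2\ell(\bar x,\lambda)h>0$ for all $\lambda\in\Lambda$ and all $h\in C\setminus\{0\}$;*

*(iii) the multiplier bound (5) holds.*

*If $S=\{\bar x\}$, then (i) is automatic, and calmness of $\Psi^0$ already implies (iii).*

*Proof* *Necessity.* Suppose (i) fails. Then $S\ne\{\bar x\}$, so (A) holds. There are $x_k\to\bar x$ in $\operatorname{aff}S$ with $d_k:=\operatorname{dist}(x_k,S)>0$ and $\pi(x_k)=o(d_k)$. Let $s_k$ be the projection of $x_k$ onto $S$, and fix $\lambda\in\Lambda$. Since $x_k-s_k\in V$, Lemma 2.2(a),(b) and Taylor expansion give

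$$\nabla\ell(x_k,\lambda)=o(d_k),\qquad g_i(x_k)=o(d_k)\quad(i\in\operatorname{supp}\lambda).$$

With $c_k:=-\nabla\ell(x_k,\lambda)$ and $b^k$ from (3), the point $x_k$ solves $P(c_k,b^k)$, and $\|(c_k,b^k)\|=o(d_k)$. So $\Psi$ is not calm.

Now let $\Psi$ be calm. For (ii), apply Lemma 3.3 with $s_k=\bar x$, $d_k=1/k$, $\lambda^k=\lambda$ and $v=0$. Here (6) holds by Lemma 2.2(b).

For (iii), let $v\in R(h)$ with $\|h\|=1$. By Carathéodory's theorem, the supports in (6) may be assumed to have at most $n$ points. Lemmas 2.1(b) and 3.3 give $v'h\ge0$, and Lemma 3.2 yields (5). The last part of Lemma 3.3 gives the assertion on $\Psi^0$.

*Sufficiency.* Suppose (i)–(iii). We prove the calmness estimate for all KKT points near $\bar x$. If it fails, there are KKT points $x_k\to\bar x$ of $P(c_k,b^k)$ with

$$d_k:=\operatorname{dist}(x_k,S)>0,\qquad\|(c_k,b^k)\|=o(d_k).$$

Let $\lambda^k$ be associated multipliers with at most $n$ support points, and let $s_k$ be the projection of $x_k$ onto $S$. Along a subsequence, $(x_k-s_k)/d_k\to u$, and Lemma 2.1(b) provides a limit $H=\nabla^2\ell(\bar x,\lambda)$ with $\lambda\in\Lambda$. From $\nabla\ell(x_k,\lambda^k)=-c_k$, we get

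$$\nabla\ell(s_k,\lambda^k)/d_k\to v:=-Hu\in V^\perp.$$

Uniformly in $i$, one has $g_i(x_k)=g_i(s_k)+d_k\nabla g_i(s_k)'u+o(d_k)$. Hence $a_i'u\le0$ on $I_0$, and

$$|g_i(s_k)|/d_k=\nabla g_i(s_k)'u+o(1)\quad\text{on }\operatorname{supp}\lambda^k.$$

Multiplying by $\lambda_i^k$ and summing gives $\sum_i\lambda_i^k|g_i(s_k)|/d_k\to-a_f'u$. Thus $a_f'u\le0$, so $u\in K$ and in fact $a_f'u=0$. By (4), $\Gamma(s_k,\lambda^k)=o(d_k)$.

Lemma 3.1 now gives $v\in R(h)$ for $h:=Qu\in C$. By (iii) and Lemma 3.2,

$$0\le v'h=-h'Hh.$$

So $h=0$ by (ii). The points $\hat x_k:=s_k+P(x_k-s_k)\in\operatorname{aff}S$ therefore satisfy $\|\hat x_k-x_k\|=o(d_k)$. It follows that $\operatorname{dist}(\hat x_k,S)/d_k\to1$ and $\max_i g_i(\hat x_k)\le o(d_k)$. Also $f(\hat x_k)-f(\bar x)=o(d_k)$, since $a_f\in V^\perp$. This contradicts (i). □

The theorem identifies the exact gap in Proposition 2.1.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, $L$ is calm if and only if $\Psi$ is calm and $C=\{0\}$.*

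*Proof* Let $L$ be calm. Then (i) holds. For $h\in C$ and $\varepsilon>0$, take $w=h+m(s_0-\bar x)$ from Lemma 2.2(d). Inserting $x=\bar x+dw$ in (2) and letting $d\to0^+$ gives $\|h\|\le\kappa\varepsilon$. So $C=\{0\}$. Then (ii) is void, (iii) holds by Lemma 3.2, and $\Psi$ is calm.

Conversely, let $\Psi$ be calm and $C=\{0\}$. Suppose $x_k\to\bar x$ with $\pi(x_k)=o(d_k)$, where $d_k:=\operatorname{dist}(x_k,S)>0$. With $s_k$ and $u$ as in the preceding proof, we have $u\in K=V$. The last paragraph of that proof then contradicts (i). □

For affine data, (ii) forces $C=\{0\}$, and we recover the equivalence of calmness of $\Psi$ and $L$ from [1]. Calmness under canonical perturbations also controls general perturbations of the data.

**Corollary 3.2** *Under the assumptions of Theorem 3.1, let $\Psi$ be calm. Then there are $\kappa,\delta>0$ with the following property. If $x\in B(\bar x,\delta)$ is a KKT point of a program with differentiable objective $\tilde f$ and differentiable constraints $\tilde g_i\le0$, $i\in I$, and*

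$$\Delta:=\|\nabla\tilde f(x)-\nabla f(x)\|+\sup_i\big(|\tilde g_i(x)-g_i(x)|+\|\nabla\tilde g_i(x)-\nabla g_i(x)\|\big)\le\delta,$$

*then $\operatorname{dist}(x,S)\le\kappa\Delta$.*

*Proof* An associated multiplier satisfies $\|\nabla\ell(x,\lambda)\|\le\Delta(1+\|\lambda\|_1)$ and $|g_i(x)|\le\Delta$ on its support. For small $\delta$, Lemma 2.1(a) bounds $\|\lambda\|_1$ uniformly. By (3), $x$ is a KKT point of some $P(t)$ with $\|t\|=O(\Delta)$. The sufficiency proof of Theorem 3.1 applies to such points. □

*Example 3.1* Let $x=(y,z)$, $I=[0,1]$ and $\alpha\in\{0,1\}$, and consider

$$\min\ z+\tfrac12y^2\quad\text{s.t.}\quad iy-z-\alpha i^2\le b_i,\ i\in I.$$

Here $S=\{0\}$, the only multiplier is the unit weight at $i=0$, and (i) and (ii) hold. For $\theta\in(0,1]$, take the point $(-\theta,0)$ and the unit weight at $i=\theta$. Then (3) gives $(-\theta,0)\in\Psi^0(b)$ with $\|b\|=(1+\alpha)\theta^2$. So $\Psi$ is not calm, and (iii) fails.

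For $\alpha=0$, the unperturbed feasible set is even polyhedral. For $\alpha=1$, only one constraint is active, and (5) holds with $\eta=0$. Thus nearly active constraints cannot be omitted from (5). □

*Example 3.2* Let $n=1$, $\bar x=0$, $g_i\equiv-1$ and $f(x)=\max\{x,0\}^p$ with $p\in\{2,3\}$. Then $\operatorname{aff}S=\mathbb R$, $C=\{0\}$, and $L^a$ is not calm. For $p=3$, only condition (i) fails. For $p=2$, we have $\Psi(c,b)=\{-c/2\}$ if $c<0$ and $\Psi(c,b)=\emptyset$ if $c>0$, so $\Psi$ is calm. Hence (i) need not be necessary when the gradients are merely Lipschitz. □

## 4 The Multiplier Bound and Application to Special Classes

Condition (i) is an error bound for an inequality system, as in [1, 2], and (ii) is checked at the single point $\bar x$. We now make (iii) explicit. The assumptions of Theorem 3.1 remain in force.

### 4.1 Conditions on Single Constraints

Let $N$ be the convex cone generated by $\{a_i\mid i\in I_0\}$, with $N=\{0\}$ if $I_0=\emptyset$. It is closed by EMFCQ and compactness. Let $F$ be the face of $N$ containing $-a_f$ in its relative interior.

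An index $j\in I_0$ belongs to $I^+$ iff $-a_f-\tau a_j\in N$ for some $\tau>0$, that is, iff $a_j\in F$. Hence $I^+$ is compact, and

$$W:=\operatorname{span}\{a_j\mid j\in I^+\}=\operatorname{span}F,\qquad a_f\in W,\qquad N\cap W=F.$$

Suppose that $I^+$ is open in $I_0$. Then $\operatorname{conv}\{a_i\mid i\in I_0\setminus I^+\}$ is compact. It misses $W$, because $F$ is a face. Separation yields

$$h_0\in W^\perp\quad\text{with}\quad a_i'h_0\le-1\quad\forall i\in I_0\setminus I^+. \tag{10}$$

The cone $K\subset W^\perp$ then contains a neighborhood of $h_0$ in $W^\perp$, so $\operatorname{span}K=W^\perp$.

**Proposition 4.1** *If the multiplier bound holds, then $I^+$ is open and closed in $I_0$, and there are $\kappa,\delta>0$ such that*

$$\nabla g_i(s)'h\ge-\kappa\gamma_i(s)\|h\|\quad\text{whenever }h\in C,\ \ s\in S\cap B(\bar x,\delta),\ \ \operatorname{dist}(i,I^+)\le\delta. \tag{11}$$

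*Proof* Let $i_k\to j\in I^+$ and $s_k\to\bar x$ in $S$. Choose $\tau>0$ with $-a_f-2\tau a_j\in N$, and put

$$w_k:=-a_f-\tau\nabla g_{i_k}(s_k),\qquad d_k:=\operatorname{dist}(w_k,N)\to0.$$

We claim that it is impossible to have

$$d_k>0\ \text{ for all }k\qquad\text{and}\qquad\gamma_{i_k}(s_k)=o(d_k). \tag{12}$$

Suppose (12). Projection onto $N$ gives $w_k=n_k+d_kh_k$, where $n_k\in N$, $\|h_k\|=1$, $n_k'h_k=0$, and $a_i'h_k\le0$ on $I_0$. So $n_k$ is a nonnegative combination of vectors $a_i$, $i\in I_0$, with $a_i'h_k=0$. Adding the weight $\tau$ at $i_k$ to its coefficients, we obtain $\lambda^k$ with $\nabla\ell(s_k,\lambda^k)=-d_kh_k$.

We may assume $h_k\to h$. By (4) and (12), $h\in V^\perp$. Since $w_k'h_k=d_k\to0$,

$$\tau a_j'h+(-a_f-2\tau a_j)'h=0.$$

Both terms are nonpositive, so $a_j'h=a_f'h=0$ and $h\in C$. By Lemma 2.2(c), (6) holds with $v=-h$. This contradicts Lemma 3.2 and proves the claim.

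If $I^+$ is not open in $I_0$, choose $i_k\in I_0\setminus I^+$ converging to some $j\in I^+$, and $s_k=\bar x$. Then $d_k>0$ and $\gamma_{i_k}(s_k)=0$, which is (12).

If (11) fails, there are sequences $i_k\to j\in I^+$ and $s_k\to\bar x$, and unit vectors $u_k\in C$, with $\nabla g_{i_k}(s_k)'u_k<-k\gamma_{i_k}(s_k)$. Then $d_k\ge w_k'u_k>\tau k\gamma_{i_k}(s_k)$, which is again (12). □

**Theorem 4.1** *The multiplier bound is equivalent to (11) in each of the following cases:*

*(a) strict complementarity holds in the sense that $I^+=I_0$;*

*(b) $I_0$ is finite, and there is $\kappa_2$ such that $\|\nabla g_i(s)-a_j\|^2\le\kappa_2|g_i(s)|$ for all $j\in I_0$, all $i$ near $j$, and all $s\in S$ near $\bar x$.*

*If $I_0$ is connected and $a_f\ne0$, the multiplier bound holds if and only if $I^+=I_0$ and (11) holds.*

*Proof* Necessity is Proposition 4.1. Suppose (11), and let $v\in R(h)$, $\|h\|=1$, be generated by (6). By Lemma 3.2, it suffices to show $v'h\ge0$.

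In case (a), the supports approach $I^+$. By (7),

$$\nabla\ell(s_k,\lambda^k)'h\ge-\kappa\Gamma(s_k,\lambda^k)=o(d_k).$$

In case (b), let $j(i)$ be the point of $I_0$ nearest to $i\in\operatorname{supp}\lambda^k$. Since $I_0$ is finite, (6) gives $a_{j(i)}'h=0$ for large $k$. It also gives

$$e_k:=\max_{i\in\operatorname{supp}\lambda^k}\|\nabla g_i(s_k)-a_{j(i)}\|=o(\sqrt{d_k}).$$

Let $m_k$ be the total weight of the indices with $j(i)\notin I^+$. By (10), $\nabla\ell(s_k,\lambda^k)'h_0\le-m_k+O(e_k)$, so $m_k=O(d_k+e_k)$. Applying (11) to the other indices, we find

$$\nabla\ell(s_k,\lambda^k)'h\ge-\kappa\Gamma(s_k,\lambda^k)-m_ke_k=o(d_k).$$

In both cases, $v'h\ge0$. Finally, $a_f\ne0$ implies $I^+\ne\emptyset$, so the last assertion follows from Proposition 4.1 and case (a). □

For finite $I$, case (b) and (11) hold trivially. Calmness of $\Psi$ is then equivalent to (i) and (ii). In general, the two conditions of Proposition 4.1 do not imply (iii), because nearly active constraints can interact.

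*Example 4.1* Let $x=(y_1,y_2,z)$ and $q>0$. Minimize $z+\frac12(y_1^2+y_2^2)$ subject to the following constraints, indexed by two disjoint copies of $[0,1]$:

$$-z-\theta y_1-\theta^2\le0\quad(0\le\theta\le1),\qquad y_1+\sigma y_2-\sigma^q\le0\quad(0\le\sigma\le1).$$

Then (A) holds and $S=\{0\}$. The set $I_0$ consists of $\theta=0$ and $\sigma=0$, and only the first index belongs to $I^+$. We have $C=\{h\mid h_1\le0,\ h_3=0\}$, so (i), (ii) and (11) hold for every $q$. For $q\le2$, Theorem 4.1(b) shows that $\Psi$ is calm.

For $q>2$, take a small $\sigma>0$ and $\theta=\sigma^{q/2}$. At $x=(0,-\theta\sigma,0)$, put the weight $1$ on the index $\theta$ and the weight $\theta$ on the index $\sigma$. Then $\nabla\ell(x,\lambda)=0$, and (3) gives $x\in\Psi^0(b)$ with

$$\|b\|\le\sigma^q+\sigma^{2+q/2}=o(\|x\|).$$

So $\Psi$ is not calm, although the second family carries no multiplier at the solution. □

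### 4.2 Smooth Index Sets

From now on, $I$ is a compact $C^\infty$ submanifold of a Euclidean space, without boundary and of dimension $r\ge1$. The function $g(x,i):=g_i(x)$ is $C^\infty$ on $\mathbb R^n\times I$, and $\partial$ denotes differentiation in $i$.

**Proposition 4.2** *If the multiplier bound holds, then*

$$\operatorname{range}\partial\nabla g(\bar x,j)\subset W\qquad\forall j\in I^+. \tag{13}$$

*The converse is true if $S=\{\bar x\}$ and every active index is a nondegenerate maximizer of $g(\bar x,\cdot)$.*

*Proof* Let $j\in I^+$. The smooth nonnegative function $i\mapsto\gamma_i(\bar x)$ vanishes at $j$, so it is $O(\operatorname{dist}(i,j)^2)$. For $h\in C$, the function $i\mapsto\nabla g_i(\bar x)'h$ vanishes at $j$. By (11), its derivative at $j$ is nonnegative in every direction, and hence zero. For $h\in V$, the derivative is zero by Lemma 2.2(c). Since $\operatorname{span}(C+V)=W^\perp$ by Proposition 4.1 and (10), we obtain (13).

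For the converse, $I_0$ is finite, and $\gamma_i(\bar x)=|g_i(\bar x)|$ is bounded below by a positive multiple of $\operatorname{dist}(i,j)^2$ near each $j\in I_0$. So Theorem 4.1(b) applies. Since $C\subset W^\perp$, (13) and Taylor expansion give (11). □

Unless $W=\{0\}$ or $W=\mathbb R^n$, condition (13) is exceptional. To make this precise, let $E$ be the finite-dimensional space of polynomial maps $e=(\alpha,\beta):I\to\mathbb R^n\times\mathbb R$ of degree at most $2n$, and put

$$g^e(x,i):=g(x,i)+\alpha(i)'x-\beta(i).$$

These modifications preserve convexity and affinity in $x$.

**Theorem 4.2** *Let $r\ge2$, or let $r=1$ and $g$ be affine in $x$. Then Lebesgue almost every $e\in E$ has the following property. Consider (1) with the constraints $g^e$, any $C^2$ objective $f$, and any solution $\bar x$ such that (A) or (B) holds and $\nabla f(\bar x)\ne0$. Then*

$$\Psi\text{ is calm}\iff L\text{ is calm}\iff K=\{0\}.$$

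*If $S=\{\bar x\}$, these properties are also equivalent to calmness of $\Psi^0$.*

*Proof* For $1\le p<n$, let $Z_p$ be the set of tuples $(e,x,j_1,\dots,j_p)$ such that the indices are distinct, the vectors $w_l:=\nabla g^e(x,j_l)$ are linearly independent, and for all $l$,

$$g^e(x,j_l)=0,\qquad\partial g^e(x,j_l)=0,\qquad\operatorname{range}\partial\nabla g^e(x,j_l)\subset\operatorname{span}\{w_1,\dots,w_p\}.$$

Polynomials of degree at most $2p-1$ interpolate arbitrary values and first derivatives at $p$ distinct points. So, in local coordinates on $I$, the map assigning to a tuple the quantities $g^e$, $\partial g^e$, $\nabla g^e$, $\partial\nabla g^e$ at the points $(x,j_l)$ is a submersion, already with respect to $e$. Hence $Z_p$, if nonempty, is a smooth manifold of codimension $p+pr+pr(n-p)$ in $E\times\mathbb R^n\times I^p$. That is,

$$\dim Z_p=\dim E-(pr-1)(n-p).$$

If $r\ge2$, then $\dim Z_p<\dim E$, and the projection of $Z_p$ to $E$ is a null set.

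If $g$ is affine in $x$, then $\dim Z_p\le\dim E$, and a tuple stays in $Z_p$ when $x$ moves orthogonally to $w_1,\dots,w_p$. The differential of the projection is thus nowhere injective, and therefore nowhere surjective. By Sard's theorem, the image is again null.

Take $e$ outside these finitely many null sets, which do not depend on $f$ or $\bar x$. Suppose that $\Psi$ is calm, or that $S=\{\bar x\}$ and $\Psi^0$ is calm. By Theorem 3.1 and Proposition 4.2, (13) holds for $g^e$. Since $0\ne a_f\in W$, we have $p:=\dim W\ge1$. Choose $j_1,\dots,j_p\in I^+$ whose gradients form a basis of $W$. Each $j_l$ maximizes $g^e(\bar x,\cdot)$ with value $0$. If $p<n$, then $(e,\bar x,j_1,\dots,j_p)\in Z_p$, contrary to the choice of $e$. Thus $W=\mathbb R^n$ and $K=\{0\}$.

Conversely, $K=\{0\}$ gives $V=C=\{0\}$. Then (i)–(iii) hold, so $\Psi$ and $\Psi^0$ are calm. Corollary 3.1 supplies the statements on $L$. □

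## 5 Conclusions

We have characterized calmness of the argmin mapping for canonically perturbed semi-infinite programs with $C^2$ data, in the convex case with a Slater point and at strict local minimizers under EMFCQ. The level set condition of Klatte and Kummer is necessary along the affine hull of the solution set. In the remaining critical directions, positive curvature for all multipliers can replace it exactly when the multiplier bound holds.

This bound is automatic for finite programs, which explains the counterexamples in [2]. For the generic constraint systems of Theorem 4.2 and a nonzero objective gradient, it forces the critical cone to be trivial, and the equivalence known from the linear case returns. Our results do not cover nonsmooth convex data or nonisolated solutions of nonconvex programs.
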